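# Three-State Potts Glass on Random Graphs: No Finite-Step Solution Just Below the Transition for Mean Degree up to 251

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-state anti-ferromagnetic Potts model on Erdős–Rényi graphs of mean degree $c$, close to its glass transition. Near every point of the transition line with $4\le c<126+16\sqrt{62}\approx251.98$, on the glassy side, we prove that each additional step of replica symmetry breaking strictly improves the Mézard–Parisi bound. No finite number of steps is therefore exact there, although one step had been predicted to suffice. At zero temperature and for $c$ slightly above 4, every finite-step formula overestimates the number of 3-colorings by an exponential factor. Along the whole line we also find the leading singularity of the positive-temperature free energy. The proofs use two recent preprints, on the Mézard–Parisi formula and on three-state reconstruction.

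---

Mean field glasses are classified by the number of steps of replica symmetry breaking (RSB) needed to solve them. The Sherrington–Kirkpatrick model is the standard example with infinitely many steps. The Potts glass is a standard example with one: for three states, Gross, Kanter and Sompolinsky [1] found a continuous transition into a one-step (1RSB) phase. Random constraint satisfaction problems with a discontinuous transition are also expected to be 1RSB just after condensation. This is proved for regular NAE-SAT with long clauses [2].

Krząkała and Zdeborová [3] used the cavity method [4] to ask how many steps the Potts anti-ferromagnet needs on a sparse random graph. For three colors they proposed the scenario of [1]. They also suggested that at colorable connectivities the whole glass phase is 1RSB, down to zero temperature. In their account, the instability found earlier in [5] concerns only states that do not dominate the measure. They left one of the two stability conditions open.

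The cavity formulas are now known to be bounds [6], and their infimum is the true value at positive temperature [7]. The three-color transition is located by [8] together with [9]; for large degrees see also [10]. These results do not say how many steps are needed.

In this paper we show that the one-step scenario fails for three colors on Erdős–Rényi graphs. Just inside the glass phase, near any transition point of mean degree below
$$c_*=126+16\sqrt{62},$$
no finite number of steps is exact (Theorem 1). This includes proper colorings for $c$ slightly above 4, where the graph is colorable with high probability [11]. The one-step solution is nevertheless correct to leading order along the whole line (Theorem 2). Its failure comes from a fourth-order term whose sign, for $c<c_*$, is opposite to that of the fully connected model.

The closest rigorous works are [12], where a two-step bound beats the one-step bound in the unsatisfiable phase of NAE-SAT, and [13], where every finite-step ansatz for the zero-temperature Sherrington–Kirkpatrick model is improved at its last level. We borrow that general strategy. The expansions descend from [1,14] and, on trees, from [10,15]. The new ingredient is a splitting of the last level whose errors are small relative to that level, however small it is.

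## The three-state anti-ferromagnet

On the random graph $G(N,c/N)$ let
$$Z_N=\sum_{\sigma\in\{1,2,3\}^N}\ \prod_{(i,j)\text{ edge}}\big(1-\theta\,\delta(\sigma_i,\sigma_j)\big),\qquad \theta=1-e^{-\beta}\in(0,1].$$
At $\theta=1$ this counts proper colorings. Put
$$\lambda=-\frac{\theta}{3-\theta},\qquad \tau=c\lambda^2-1,\qquad f_{\rm liq}=\log3+\frac c2\log\Big(1-\frac\theta3\Big).$$
For $\theta<1$ let $\Phi=\lim N^{-1}\mathbb E\log Z_N-f_{\rm liq}$. A *critical point* is a pair $(c_0,\theta_0)$ with $\tau=0$. There is one for each $c_0\ge4$, and they form the line $T_{\rm local}$ of [3].

Represent the colors by vectors $e_s\in\mathbb R^2$ with $e_s\cdot e_{s'}=3\delta_{ss'}-1$. A probability vector $\psi$ is identified with the *message* $M=\sum_s\psi(s)e_s$, so that $3\psi(s)=1+M\cdot e_s$. The broadcast process $\sigma$ on a tree has a uniform root and transition matrix $\Pi(s,s')=(1+\lambda e_s\cdot e_{s'})/3$.

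Let $\mathbb T_n$ be the Poisson($c$) Galton–Watson tree cut at depth $n$. Its *leaves* are the vertices at depth $n$. If the leaves of a tree with root $o$ carry messages $M_i$, set
$$Z=\mathbb E_\sigma\prod_i(1+M_i\cdot e_{\sigma_i}),\qquad ZM_o=\mathbb E_\sigma\, e_{\sigma_o}\prod_i(1+M_i\cdot e_{\sigma_i}).$$
Both expressions are affine in each $M_i$.

We write $[q,z]$ for the symmetric matrix with diagonal entries $q\pm\operatorname{Re}z$ and off-diagonal entry $\operatorname{Im}z$. It is positive semidefinite when $|z|\le q$, and $[q,z]^2=[q^2+|z|^2,2qz]$. For independent uniform color vectors $e,e'$ and $A_i=[q_i,z_i]$,
$$\Theta(A_1,A_2,A_3):=\mathbb E\prod_{i=1}^3(e\cdot A_ie')=2(q_1q_2q_3+\operatorname{Re}z_1z_2z_3).\tag{1}$$
This follows by taking the $e_s$ to be $\sqrt2$ times the cube roots of unity.

## Cavity bounds

### The functional

Let $\mathcal M_0$ be the triangle of messages, and let $\mathcal M_{j+1}$ be the compact space of probability measures on $\mathcal M_j$. A *$K$-step ansatz* consists of $\mu\in\mathcal M_{K+1}$ and Parisi parameters $0=m_0\le m_1\le\dots\le m_K\le m_{K+1}=1$. No color symmetry is assumed. The ansatz generates a chain $\xi_0\sim\mu$, $\xi_j\sim\xi_{j-1}$, which ends in a message $M=\xi_K$.

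Give the leaves independent chains, and let $\mathbb E_j$ condition on the tree and on the levels up to $j$. For a function $F$ of the messages, define
$$F_K=F,\qquad F_{j-1}=m_j^{-1}\log\mathbb E_{j-1}e^{m_jF_j},\qquad \mathcal EF=\mathbb EF_0,$$
with a plain conditional expectation when $m_j=0$. The Mézard–Parisi functional, with $f_{\rm liq}$ subtracted, is
$$P(\mu)=\mathcal E\log Z(\mathbb T_1)-\frac c2J(\mu,\mu),\qquad J(\mu,\nu)=\mathcal E\log(1+\lambda M\cdot M').$$
Here $M$ and $M'$ come from $\mu$ and $\nu$. At $\theta=1$ both terms are limits as $\theta\uparrow1$, and we allow every ansatz with $J$ finite.

Let $P_K$ be the infimum of $P$ over $K$-step ansätze. Then $0\ge P_0\ge P_1\ge\cdots$. The 1RSB solutions of [3] correspond to $K=1$.

We use three results from the literature.

* **(A)** For $\theta<1$, $\Phi=\inf_KP_K$ [7, Theorem 2.4]. Our level 0 is the limit of a level of [7] whose parameter tends to zero.
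* **(B)** If $c>1$, $-1/2\le\lambda<0$ and $\tau\le0$, then for the broadcast process on $\mathbb T_n$ we have $\mathbb E\,|\mathbb E[e_{\sigma_o}\mid\text{tree, leaf colors}]|^2\to0$ as $n\to\infty$ [8].
* **(C)** For $\theta<1$, $\Phi=0$ below the tree reconstruction threshold [9, second paper, (1.6) and Corollary 1.5]. By (B), $\Phi=0$ whenever $\tau<0$.

### The cavity map

For $F=\log Z$, reweight the chains by the density $\rho=\prod_{j=1}^Ke^{m_j(F_j-F_{j-1})}$. Do this on $\mathbb T_1$. Put $\xi_K'=M_o$, and let $\xi'_{j-1}$ be the reweighted law of $\xi_j'$ given the tree and the levels up to $j-1$. The law of $\xi'_0$ is $\mathcal T\mu$.

Backward induction on the levels gives the usual *gluing rule*. In $\mathcal E\log Z$, a subtree $\mathbb T_n$ with leaf law $\mu$ may be replaced by one leaf of law $\mathcal T^n\mu$, provided $\mathcal E\log Z(\mathbb T_n)$ is added. Likewise, $\mathcal T^n\mu$ describes the reweighted root message of $\mathbb T_n$. In particular, if $\mathbb T_{n,n}$ consists of two independent copies of $\mathbb T_n$ with their roots joined, then
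$$P(\mathcal T^n\mu)=\mathcal E\log Z(\mathbb T_{n+1})-\frac c2\,\mathcal E\log Z(\mathbb T_{n,n}).\tag{2}$$

Call an ansatz *reduced* if $0<m_1<\dots<m_K<1$ and, when $K\ge1$, $M$ is not determined by $\xi_{K-1}$. Any ansatz can be reduced without changing $P$. One merges levels with equal parameters, replaces $M$ by $\mathbb E_{K-1}M$ if $m_K=1$, and deletes deterministic last levels. Call an ansatz *optimal* if it is reduced and attains $P_K$ for its own $K$.

### Cascades and overlaps

For a reduced ansatz we use Ruelle cascades [16, Chapter 2]. Run each chain along the branches of the cascade tree, obtaining messages $M_\alpha$. Let $\langle\cdot\rangle$ average over $\alpha$ with the cascade weights. Then
$$\mathcal EF=\mathbb E\log\langle e^F\rangle,\qquad \mathbb E[\rho g]=\mathbb E\frac{\langle Zg\rangle}{\langle Z\rangle}.$$
Every genealogy of finitely many replicas has positive probability.

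Define
$$Q(x)=\mathbb E\big[(\mathbb E_jM)(\mathbb E_jM)^{\mathsf T}\big]\quad(m_j\le x<m_{j+1}),\qquad \varepsilon=\tfrac12\mathbb E|M|^2,\qquad X=\langle M\cdot M'\rangle .$$
The path $Q$ is nondecreasing. The overlap matrix of two replicas is $Q(x)$ with $x$ uniform, so $\mathbb EX^2=\int\operatorname{Tr}Q^2$. For three replicas, the three arguments all equal $x$ with density $x/2$. Otherwise they are $x,x,y$ with $x<y$, with density $1/2$ for each of the three arrangements. Finally, every moment $\mathbb EX^n$ is an average of squares and hence nonnegative.

**Lemma 1.** *For $\theta<1$, $P_K$ is attained, and every optimal ansatz satisfies $\mathcal T\mu=\mu$.*

*Proof.* The functional is continuous on a compact set. Let $\mu$ be optimal and put $\nu=\mathcal T\mu$. By the gluing rule and the Poisson law of the degree, the derivative of $P((1-t)\mu+t\nu)$ at $t=0$ is
$$cJ(\nu-\mu,\nu-\mu)=-c\sum_{n\ge1}\frac{\theta^n}n\,\mathbb E\Big\langle\sum_{s_1,\dots,s_n}\Big((\mathbb E_\nu-\mathbb E_\mu)\prod_{l\le n}\psi_{\alpha^l}(s_l)\Big)^2\Big\rangle .$$
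It cannot be negative, so these moments agree for every genealogy. Their conditional versions given $\xi_0$ span an algebra of continuous functions on $\mathcal M_K$, since multiplication joins genealogies at the root. By induction on $K$ and the Stone–Weierstrass theorem, this algebra is dense. Thus $\nu=\mu$. ∎

## Small fixed points

From now on we consider sequences in which $(c,\theta)$ tends to a critical point. The number of steps may vary arbitrarily, and the sequence index is suppressed. A *small sequence* consists of reduced fixed points of $\mathcal T$ with $\varepsilon\to0$. For terms with $\theta=1$ we also require $\mathbb ED<\infty$, where $D=-\log(1-\max_s\psi(s))$.

**Lemma 2.** *Reduced fixed points with $\theta<1$ and $\mathbb EX^2\to0$ form a small sequence.*

*Proof.* On a fixed tree, $Z-1$ is a linear combination of coordinates of the tensors $\bigotimes_{i\in A}M_i$ with $A\neq\emptyset$. We have
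$$\mathbb E\Big|\Big\langle\bigotimes_{i\in A}M_i\Big\rangle\Big|^2=\int(\operatorname{Tr}Q)^{|A|}\to0,$$
so $\langle Z\rangle\to1$. The denominator in $2\varepsilon=\mathbb E[\langle Z|M_o|^2\rangle/\langle Z\rangle]$, computed on $\mathbb T_n$, can therefore be dropped in the limit.

The function $Z|M_o|^2=|ZM_o|^2/Z$ is convex in each $M_i$. Its mean can only increase if the $M_i$ are replaced by vectors $e_{s_i}$, with the $s_i$ independent of law $\mathbb E\psi$. This law tends to the uniform one, because $|\mathbb EM|^2\le\int\operatorname{Tr}Q$. Hence $\limsup2\varepsilon$ is at most the quantity in (B) at the critical point. Let $n\to\infty$. ∎

### Nearly frozen messages

Put
$$b(M)=\max_s|\log(1+\lambda M\cdot e_s)|\le D,\qquad B=\max_{0\le j\le K}\log\mathbb E_je^{b(M)}.$$
If only one leaf has a nonzero message, then $Z=1$. Hence $|\log Z|\le\sum_{l\ne i}b(M_l)$ for any leaf $i$. For $F=\log Z$ we have $\mathbb E_jF\le F_j\le\log\mathbb E_je^F$, and summation by parts gives
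$$|F_j|\le\sum_{l\ne i}B_l,\qquad|\log\rho|\le2\sum_{l\ne i}B_l.\tag{3}$$

**Lemma 3.** *Along a small sequence, for each $p\ge2$, eventually $\mathbb Ee^{pD}\le2^p$. Moreover $\mathbb Ee^{pB}\to1$ and $\mathbb E(\min_s\psi(s))^{-p}=O(1)$.*

*Proof.* Let $a(x)=\mathbb Ee^{p\min(D,x)}$, and suppose $a(x)\le2^p$. On $\mathbb T_1$ put $W_s=-\sum_i\log(1-\theta\psi_i(s))$. At most one coordinate of $\psi_i$ exceeds $1/2$, so
$$\sum_s\min(W_s,x)\le\sum_i\big(\min(D_i,x)+2\log2\big).$$
Let $A$ be the event that at least two of the $W_s$ exceed $x-\log3$. Markov's inequality gives $\mathbb P(A)\le C_pe^{-2px}$.

Outside $A$ the root has $D\le x$, and $\frac13\sum_se^{-W_s}\ge e^{-x}$. This last quantity is proportional to $Z$ and is always at most 1. The fixed point equation therefore gives
$$\mathbb P(D>x)\le\mathbb P(\langle1_A\rangle>\tfrac12)+2e^x\,\mathbb P(A)\le4e^x\,\mathbb P(A).$$
Hence $a(x+1)\le a(x)+C_p'e^{-(p-1)x}$. For fixed large $x_0$ we have $a(x_0)\to(3/2)^p$. Induction from $x_0$ then gives $a(x)\le2^p$ for all $x$.

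Since $b\le D$ and $b\to0$ in probability, $e^b\to1$ in every $L^p$. Doob's inequality gives the same for $e^B$. The last claim follows from (3) and $\min_s\psi_o(s)\ge\frac13e^{-2\sum_ib(M_i)}$. ∎

### Taylor expansions

We will move some leaf messages along segments, either $u_iM_i$ or $(1-u_i)\mathbb E_{K-1}M_i+u_iM_i$. In each $u_i$ we use
$$f(1)-f(0)=f'(0)+\int_0^1(1-u)f''(u)\,du.\tag{4}$$
The derivatives that occur are finite sums of averages over finitely many replicas. Each term contains one copy of the direction of leaf $i$ for each derivative in $u_i$, multiplied by a *weight*. A weight is built from derivatives of $Z$ and $ZM_o$, from $\log Z$ and bounded powers of $Z$, and from averages of these.

The function $e^b$ is convex. By Jensen's inequality, (3) and Lemma 3, each weight therefore converges in every $L^p$ to its value at zero messages. The convergence is uniform in $u$, $K$ and the Parisi parameters. The $L^p$ norm of a weight is at most exponential in the number of leaves. That number has all exponential moments in $\mathbb T_n$, so these estimates may be averaged over the tree.

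As a first application, let $f$ be $\log\langle Z\rangle$ or $\langle Zg(M_o)\rangle/\langle Z\rangle$ on $\mathbb T_1$, with $g$ a polynomial. The $l$-th derivative of $\mathbb Ef$ in the Poisson mean is the expected $l$-fold difference under adding $l$ leaves. A leaf with message zero has no effect, so (4) applies. A term $f'(0)$ contributes a factor $\mathbb EM$. Independence of the leaves and Hölder's inequality thus bound this derivative, at any mean in $[0,c]$, by
$$C_l\big(|\mathbb EM|+\|M\|_3^2\big)^l.\tag{5}$$

**Lemma 4.** *Along a small sequence, $\|M\|_4^2=O(\varepsilon)$ and $|\mathbb EM|=O(\varepsilon^2)$. If $K\ge1$, the last increment $\delta=M-\mathbb E_{K-1}M$ satisfies $\|\delta\|_4=O(\|\delta\|_2)$.*

*Proof.* With one leaf, $M_o=\lambda M$. Apply (5) with $l=2$ to $g=M$ and to $g=|M|^4$. The fixed point equation gives
$$(1-c\lambda)|\mathbb EM|+(1-c\lambda^4)\|M\|_4^4\le C\big(|\mathbb EM|+\|M\|_3^2\big)^2 .$$
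Both coefficients on the left are bounded below. The first two claims follow from $\|M\|_3^4\le\|M\|_2^{4/3}\|M\|_4^{8/3}$.

Now sample $\psi,\psi'$ independently from $\xi_{K-1}$. Let $h$ be their Hilbert distance, the oscillation of $\log(\psi/\psi')$. Its fourth moment is finite by Lemma 3. We use the fixed point equation on $\mathbb T_2$, with two samples of the last level at each leaf. Their joint density is at most $\exp(4\sum_{l\ne i}B_l)$ for any $i$, where $B_l$ now covers both samples.

Up to a diagonal matrix, the root depends on leaf $i$ through $\Pi Y\Pi$, where $Y$ is diagonal and determined by the other leaves. Changing the leaves one at a time gives $h_o\le\sum_i\kappa_ih_i$. Here $\kappa_i\le1$ is Birkhoff's contraction coefficient [17] of $\Pi Y\Pi$, and it is independent of leaf $i$. Since $Y\to I$, it converges in probability to the coefficient of $\Pi^2$, which is $3\lambda^2/(2+\lambda^2)$.

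Expand the fourth power. The diagonal terms contribute at most
$$\big(c^2(3\lambda^2/2)^4+o(1)\big)\,\mathbb Eh^4\le\tfrac12\mathbb Eh^4.$$
In the other terms each $h_i$ has exponent at most 3, so by Hölder's inequality they contribute $O(\|h\|_{7/2}^4)$. Thus $\|h\|_4=O(\|h\|_{7/2})$, and interpolation gives $\|h\|_4=O(\|h\|_1)$. Finally $\|\delta\|_4\le C\|h\|_4$, while $\|h\|_1\le C\|\delta\|_2$ by Cauchy–Schwarz and Lemma 3. ∎

## The Landau expansion

For a nondecreasing positive semidefinite path $Q=[q,z]$, put
$$L_\tau(Q)=\int_0^1\Big(-\frac\tau4\operatorname{Tr}Q^2-\frac{\Theta(Q,Q,Q)}{12}+\frac x6\operatorname{Tr}Q^3\Big)dx+\frac12\iint_{x<y}\operatorname{Tr}\big(Q(x)^2Q(y)\big).$$

**Lemma 5.** *Along a small sequence, $P\ge L_{\tau(1+\tau)}(Q)-o(\varepsilon^3)$. Also, $P_1\le-\tau^3/12+o(\tau^3)$ when $\tau>0$.*

*Proof.* Expand $\mathcal E\log Z(\mathbb T_1)$ to third order in the Poisson mean. By (5) and Lemma 4, the remainder is $O(\varepsilon^4)$. The terms of order zero and one vanish. With $a_n=c\lambda^n$, the second-order term and the edge term add up to
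$$\mathbb E\Big[\frac{c^2}2\log(1+\lambda^2X)-\frac c2\log(1+\lambda X)\Big]=\sum_{n\ge1}\frac{(-1)^na_n(1-a_n)}{2n}\,\mathbb EX^n.\tag{6}$$
The term $n=2$ is $-\frac14\tau(1+\tau)\int\operatorname{Tr}Q^2$. All the others are nonnegative.

In the third-order term, apply (4) to the three leaves. Terms containing $\mathbb EM$ are $O(\varepsilon^4)$. Replacing the remaining weights by their limits costs $o(\|M\|_4^6)=o(\varepsilon^3)$. What is left is the part of $\mathbb E\log\langle Z\rangle$ that is quadratic in each leaf:
$$\frac{c^3\lambda^6}6\Big(-\frac12\int\Theta(Q,Q,Q)+2\,\mathbb E\langle\operatorname{Tr}Q_{12}Q_{23}Q_{31}\rangle\Big).$$
Here $Q_{12},Q_{23},Q_{31}$ are the overlap matrices of three replicas. Their law, recalled above, gives the first claim.

For the second, take $K=1$, $m_1=1/2$, $\xi_0$ deterministic and $M$ uniform on the circle of radius $\sqrt{2\tau}$. The same expansion applies. The terms $n\neq2$ of (6) now sum to $O(\tau^4)$, and $L_\tau(Q)=-\tau^3/12$. ∎

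By (1), $\Theta(Q,Q,Q)\le\operatorname{Tr}Q^3$. Together with the monotonicity of $Q$, this gives
$$L_\tau(Q)\ge\int\big(q^3/6-\tau_+q^2\big),\qquad \tau_+=\max(\tau,0).\tag{7}$$
For a constant path and $\tau>0$, it gives
$$L_\tau(Q)\ge\tfrac14\operatorname{Tr}(Q^3-\tau Q^2)\ge-2\tau^3/27.\tag{8}$$

**Lemma 6.** *For $\tau>0$ and bounded $Q$, $L_\tau(Q)\ge-\tau^3/12$. Equality holds only if $Q(x)=\tau1_{x>1/2}I$ almost everywhere.*

*Proof.* Put $U(t)=\int(q(x)-t)_+dx$ and $W(t)=(\tau-t)/2-U(t)$. Writing out the traces gives
$$L_\tau=\int_0^\infty\big(U^2-(\tau-t)U\big)dt+\int_0^1\Big(|z|^2\big(q+U(q)-\tfrac\tau2\big)-\tfrac16\operatorname{Re}z^3\Big)dx+\int_0^\infty\Big|\int_{q>t}z\,dx\Big|^2dt .$$
The first term is at least $-\tau^3/12+\int_0^\tau W^2$. Since $|z|\le q$, the second integrand is at least $-q^2(w-q/3)_+$, where $w=W(q)$.

The function $W$ is $\frac12$-Lipschitz and is nonpositive on $[\tau,\infty)$. If $w>0$, it follows that
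$$\int_0^\tau W^2\ge\tfrac43w^3-\tfrac23(w-\tfrac q2)_+^3\ge q^2(w-\tfrac q3).$$
The last step uses $\frac43w^3-q^2(w-\frac q3)=\frac43(w+q)(w-\frac q2)^2$. So the first two terms sum to at least $-\tau^3/12$.

In case of equality the third term vanishes. Monotonicity makes $z$ a function of $q$, so $z=0$. Then $U=(\tau-t)_+/2$, which identifies $q$. ∎

## Instability of the last level

**Proposition 7.** *Along a small sequence of optimal ansätze with $K\ge1$, $\limsup m_K\le1/2$. If $c_0<c_*$, then eventually $P_{K+1}<P_K$.*

Write $m=m_K$ and $\Delta=\frac12\mathbb E|\delta|^2>0$. It suffices to treat subsequences on which $m$ and $\Lambda=\mathbb E[\delta\delta^{\mathsf T}]/\Delta=[1,z]$ converge.

### A function with two double zeros

Replace level $K$ by two levels with parameters $m^-$ and $m^+$. Let $\mu_0$ be the refinement of $\mu$ that samples $M$ at the second of these levels. Let $\mu_1$ be the one that samples it at the first. Fix $n\ge1$ and put
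$$H(s,m^-,m^+)=P\big(\mathcal T^n((1-s)\mu_0+s\mu_1)\big),\qquad G(s)=\partial_{m^-}H(s,m,m).$$
Both $P$ and $\mathcal T$ use the new parameters. By (2), $H$ is a difference of two tree averages, in which each leaf is sampled early with probability $s$. Lemma 3 justifies differentiating these averages.

If $G(s)>0$ for some $s$, then lowering $m^-$ slightly gives $P_{K+1}<P_K$. We first show that
$$G(0)=G'(0)=G(1)=G'(1)=0.\tag{9}$$

The law $\mu_0$ is a fixed point for the parameters $(m^-,m)$, whatever $m^-$ is. Hence $H(0,m^-,m)=P(\mu)$. Next, $\partial_sH(0,m^-,m)$ sums the effects of switching a single leaf to $\mu_1$. For $\mathbb T_{n+1}$, this is $c$ times the sum over the leaves of a copy of $\mathbb T_n$ attached to an independent $\mathbb T_{n+1}$. For $\mathbb T_{n,n}$, it is twice the same sum with an independent $\mathbb T_n$ attached. In both cases the gluing rule replaces the attached tree by a leaf of law $\mu_0$. The two contributions cancel in (2), so $G(0)=G'(0)=0$.

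On the diagonal, $H(s,m',m')$ is the value of a $K$-step ansatz. It is therefore minimal at $m'=m$, and so $G(s)=-\partial_{m^+}H(s,m,m)$. Now $\mu_1$ is a fixed point for the parameters $(m,m^+)$, whatever $m^+$ is. The previous argument applies at $s=1$ and completes (9).

### Higher derivatives

We claim that for $l=3,4$, uniformly in $s$,
$$G^{(l)}(s)=l!\,\Delta^l\big(\gamma_l+o(1)\big),\tag{10}$$
where $\gamma_l$ depends only on $n$ and on the limits of $c,m,\Lambda$.

Fix a tree, the levels before $K$, and the set $R$ of leaves sampled early. Let $Y_R=m^{-1}\log\mathbb E_{R^c}Z^m$, where the average is over the last level of the other leaves. The derivative in $m^-$ of the two new levels is
$$g_R=\partial_a\big(a^{-1}\log\mathbb E_Re^{aY_R}\big)\big|_{a=m}=\int_0^1t\operatorname{Var}_{tm}(Y_R)\,dt .$$
The variance is taken under the tilt $e^{tmY_R}$. This form shows that no negative power of $m$ arises below. By the chain rule, the tree contributes $\mathbb E[\rho'g_R]$ to $G$, where $\rho'$ is the density of the earlier levels. This density does not depend on $R$.

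Differentiating $l$ times in $s$ gives a sum over ordered choices of $l$ distinct leaves, say $1,\dots,l$, of the averages of
$$\rho'\sum_{S\subset\{1,\dots,l\}}(-1)^{l-|S|}g_{R\cup S}.\tag{11}$$
Here $R$ is a random subset of the other leaves.

Keep $\rho'$ fixed, and replace $\delta_i$ by $u_i\delta_i$ for $i\le l$. The sum in (11) vanishes at $u_i=0$, because it then does not matter when leaf $i$ is sampled. Its derivative in $u_i$ also vanishes there, because $\delta_i$ is conditionally centered and independent of the other leaves. By (4), the sum is an integral of its derivative $\partial_{u_1}^2\cdots\partial_{u_l}^2$.

Each term of this derivative contains exactly two copies of each $\delta_i$, multiplied by a weight. Replace that weight and $\rho'$ by their values at zero messages. By Cauchy–Schwarz, independence of the leaves and Lemma 4, the error is $o(\|\delta\|_4^{2l})=o(\Delta^l)$. The two copies of $\delta_i$ then average to $\Delta\Lambda$ if they belong to the same replica, and to zero otherwise. The result does not depend on $R$ or $s$. This proves (10).

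The argument also gives a rule for computing $\gamma_l$. Assign the chosen leaves the messages $u_i\delta_i$, with $\delta_i$ centered and of covariance $\Lambda$, and assign all other leaves the message zero. Extract the coefficient of $\prod u_i^2$ in (11), sum over sets of $l$ leaves, and combine the two trees as in (2).

### Computation of the coefficients

We may now set $c\lambda^2=1$. Before differentiation in $m^-$, the Taylor coefficients just described are polynomials in $(m^-,m^+)$. They are therefore determined by their values at positive integers $m^+=a$ and $m^-=r$ with $a$ dividing $r$.

At such values the two levels give $r^{-1}\log\mathbb E\prod_{\alpha=1}^rZ^\alpha$, for $r$ replicas grouped in blocks of size $a$. An early leaf has the same message in all replicas. A late leaf has an independent message in each block. Write $e_\alpha$ for the color vector of the leaf in replica $\alpha$. At order $u_i^2$, the early and late leaf factors differ by
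$$V=\sum_{\substack{\alpha<\beta\\ \text{in different blocks}}}e_\alpha\cdot\Lambda e_\beta .$$
The alternating sum is thus $r^{-1}$ times the coefficient of $\zeta_1\cdots\zeta_l$ in $\log\mathbb E_\sigma\prod_i(1+\zeta_iV(\sigma_i))$. Here $\sigma$ consists of $r$ independent broadcast processes.

By counting replicas, each moment $\mathbb E_\sigma\prod_{i\in A}V(\sigma_i)$ with $A\ne\emptyset$ is a polynomial in $(r,a)$ divisible by $r(r-a)$. On such a polynomial $f$, division by $r$ followed by differentiation in $m^-$ is the operation
$$\mathcal Df=\frac f{r(r-a)}\Big|_{r=a=m}.$$
This operation annihilates products of two moments. We may therefore drop the logarithm and average directly over the Poisson trees.

Let $A=c\,\Pi^{\otimes r}$, acting on functions of $r$ colors with the uniform inner product $(\cdot,\cdot)$. Such a function splits into orthogonal parts of degree $d$, each a sum of terms multilinear in $d$ of the vectors $e_\alpha$. On degree $d$, the operator $A$ is multiplication by $a_d=\lambda^{d-2}$.

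The averaged tree recursion is $v_0=sV$, $v_{j+1}=e^{Av_j}-1$. By (2), $\gamma_l$ is $\mathcal D$ applied to the coefficient of $s^l$ in
$$\mathbb E\big[e^{Av_n}-1-Av_n\big]-\tfrac12(v_n,Av_n).$$
Put $S=V^2/2$, with parts $S_0,\dots,S_4$. Since $AV=V$,
$$v_n=sV+s^2w+O(s^3),\qquad w=(1+A+\dots+A^{n-1})S .$$
The coefficient of $s^3$ is $\frac13(V,S)$. That of $s^4$ is $\frac16(S,S)+(S,Aw)+\frac12(w,(A^2-A)w)$. Hence
$$\gamma_3=\tfrac13\mathcal D(V,S_2),\qquad \gamma_4=\sum_{d=0}^4\chi_d\Big(\frac16+\frac{a_d+a_d^2+\dots+a_d^{2n}}2\Big),\qquad\chi_d=\mathcal D(S_d,S_d).\tag{12}$$
It remains to find the $\chi_d$.

*Degrees 0 and 1.* Every coefficient of $S_0$ and $S_1$ contains the factor $r-a$. Hence $\chi_0=\chi_1=0$.

*Degree 2.* The degree-two part of $(e\cdot\Lambda e')^2$ is $e\cdot\Lambda^*e'$, where $\Lambda^*=[1,\bar z^2]$. A pair in different blocks therefore has coefficient matrix $\frac12\Lambda^*+(r-2a)\Lambda^2$, and there are $r(r-a)/2$ such pairs. A pair within one block has coefficient $(r-a)\Lambda^2$ and does not contribute. Thus
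$$\chi_2=\tfrac12\operatorname{Tr}\big(\tfrac12\Lambda^*-m\Lambda^2\big)^2,\qquad\gamma_3=\tfrac16\big(1+\operatorname{Re}z^3-2m(1+3|z|^2)\big).\tag{13}$$

*Degree 3.* These terms come from two pairs sharing one replica. Put $\Theta_1=\Theta(I,\Lambda^2,\Lambda^2)$ and $\Theta_2=\Theta(\Lambda,\Lambda,\Lambda^2)$. There are $r(r-a)(r-2a)/6$ triples meeting three blocks, each with squared norm $3\Theta_1+6\Theta_2$. There are $r(r-a)(a-1)/2$ triples meeting two blocks, each with squared norm $\Theta_1$. Thus
$$\chi_3=-\tfrac12\Theta_1-m\Theta_2 .$$

*Degree 4.* A quadruple with $j$ pairings across blocks has squared norm $j(\operatorname{Tr}\Lambda^2)^2+j(j-1)\operatorname{Tr}\Lambda^4$. The contributing types are the following.

| Replicas per block | $j$ | Number of quadruples |
|---|---|---|
| 1, 1, 1, 1 | 3 | $r(r-a)(r-2a)(r-3a)/24$ |
| 2, 1, 1 | 2 | $r(r-a)(r-2a)(a-1)/4$ |
| 2, 2 | 2 | $r(r-a)(a-1)^2/8$ |

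Thus
$$\chi_4=\tfrac14(\operatorname{Tr}\Lambda^2)^2+\tfrac14(1+m^2)\operatorname{Tr}\Lambda^4 .$$

### The sign

By (9) and Rolle's theorem, $G'''$ has a zero, so $\gamma_3=0$. Since $|z|\le1$, (13) gives $m\le1/2$ in the limit. This is the first claim of Proposition 7.

By (9), (10) and the remainder formula for Hermite interpolation,
$$G(s)=\big(\gamma_4+o(1)\big)\,\Delta^4s^2(1-s)^2.\tag{14}$$
It remains to choose $n$ so that $\gamma_4>0$.

If $\chi_2>0$, any large $n$ works. Indeed $a_2=1$, while the other terms of (12) stay bounded.

If $\chi_2=0$, then $2m(1+|z|^2)=1$ and $\bar z^2=4mz$. There are two cases:

* $z=0$ and $m=1/2$, which gives $(\chi_3,\chi_4)=(-2,\,13/8)$;
* $z^3=1$ and $m=1/4$, which gives $(\chi_3,\chi_4)=(-6,\,33/4)$.

In both cases
$$\lim_{n\to\infty}\gamma_4=\frac{1+2\lambda}{6(1-\lambda)}\,\chi_3+\frac{1+2\lambda^2}{6(1-\lambda^2)}\,\chi_4 .$$
With $\lambda=-c_0^{-1/2}$, the first case gives
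$$\frac{16\sqrt{c_0}-c_0-2}{16(c_0-1)}.\tag{15}$$
The second case gives more than three times this value. The quantity (15) is positive for $4\le c_0<(8+\sqrt{62})^2=c_*$. This proves Proposition 7. ∎

Combine the first claim of the proposition with Lemma 5, (7) and $P\le0$. Since $q=\varepsilon$ on $[m_K,1)$, every small sequence of optimal ansätze satisfies
$$\varepsilon=O(\tau_+),\qquad P\ge-O(\tau_+^3).\tag{16}$$
This also holds when $K=0$.

## The phase diagram

We must still rule out minimizers far from the liquid solution, and then pass to zero temperature.

### Positive temperature

**Lemma 8.** *Every sequence of optimal ansätze with $\theta<1$, whose parameters tend to a critical point, is small.*

*Proof.* Put $\Gamma=\mathbb E[X/(1+\lambda X)]$. At a fixed point, the gluing rule gives $\partial_\lambda P=c\Gamma/2$. Since $\mathbb EX\ge0$, we have $\Gamma\ge\frac23|\lambda|\,\mathbb EX^2$. By Lemmas 1–3, a sequence of optimal ansätze is therefore small exactly when $\Gamma\to0$.

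Arguing by contradiction from (16), we find $\eta,C>0$ and a neighborhood of the critical point with the following property. Every optimal ansatz there with $\Gamma\le\eta$ has $\varepsilon\le C\tau_+$ and $P\ge-C\tau_+^3$. After shrinking the neighborhood, such an ansatz also has $\Gamma\le\eta/2$. Take the neighborhood to be a rectangle whose side of smallest $\theta$ lies in $\{\tau<0\}$.

Fix $(c,\beta)$ in this rectangle, and let $\mu^K$ be a reduced minimizer for $P_K$. As a function of the inverse temperature, $f_{\rm liq}+P(\mu^K)$ has a second derivative bounded uniformly in $K$. By (A), it lies above the convex function $f_{\rm liq}+\Phi$, and the gap at $\beta$ tends to zero. That convex function is therefore differentiable, hence continuously differentiable, and its derivative is the limit of the derivatives of these bounds.

It follows that $\lim_K\Gamma(\mu^K)$ exists and is continuous in $\theta$. It vanishes for $\tau<0$ by (C), and it cannot lie in $(\eta/2,\eta)$. So it is at most $\eta/2$ throughout the rectangle, and
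$$\Phi\ge-C\tau_+^3\tag{17}$$
there, uniformly in $\theta<1$.

Now take any optimal $\mu$, and raise $c$ by a small $t>0$ while keeping $\mu$ fixed. The derivative of the site term in $c$ is $J(\mu,\mathcal T\mu)$. At mean degree $c+t'$, the law $\mathcal T\mu$ is a mixture that gives weight $e^{-t'}$ to $\mu$. Also, $J\le1$ always. Hence
$$\Phi(c+t,\theta)\le P(\mu)+\big(1-e^{-t}-\tfrac t2\big)J(\mu,\mu)+t^2\le-\tfrac1{12}t\lambda^2\,\mathbb EX^2+t^2 .$$
The last step uses $P(\mu)\le0$ and $\log(1+y)\le y-y^2/3$ for $-1<y\le1/2$. By (17), $\limsup\mathbb EX^2=O(t)$. Let $t\to0$ and apply Lemma 2. ∎

### Zero temperature limit

By Lemmas 3 and 8, all optimal ansätze with $\theta<1$ and $(c,\theta)$ near $(4,1)$ satisfy $\mathbb Ee^{4D}\le16$. For fixed $K$, this bound defines a compact set of ansätze. On that set $\partial_\theta P$ is bounded, because $1/Z\le\prod_ie^{D_i}$. Hence $P$ converges uniformly on it as $\theta\uparrow1$.

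A limit of minimizers is therefore a minimizer at $\theta=1$, and $P_K(c,\theta)\to P_K(c,1)$. Reduction increases neither $\varepsilon$ nor $\mathbb Ee^{4D}$, by convexity. By (3), $D$ is also integrable under $\mathcal T\mu$, so the proof of Lemma 1 applies. Thus at $\theta=1$ too, each $P_K$ has a reduced minimizer that is a fixed point, and these minimizers form a small sequence as $c\to4$.

### Results

**Theorem 1.** *Let $(c_0,\theta_0)$ be a critical point with $4\le c_0<c_*$. It has a neighborhood in $(0,\infty)\times(0,1]$ such that, at every point of this neighborhood with $\tau>0$,*
$$P_0>P_1>P_2>\cdots .$$
*At such a point, if $\theta<1$, then $\Phi<P_K$ for every $K$. If $\theta=1$, then for every $K$ there is $\eta>0$ such that, with high probability, $G(N,c/N)$ has at most $e^{N(f_{\rm liq}+P_K-\eta)}$ proper 3-colorings.*

**Theorem 2.** *Let $(c,\theta)$ tend to any critical point, with $\tau>0$. Then, uniformly in $K\ge1$,*
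$$P_K=-\tau^3/12+o(\tau^3).$$
*For $\theta<1$ the same expansion holds for $\Phi$. In that case the reduced minimizers for $K\ge1$ satisfy $Q(x)/\tau\to1_{x>1/2}I$ almost everywhere, and their largest Parisi parameter tends to $1/2$.*

*Proof of Theorem 2.* The minimizers form a small sequence, and $\varepsilon=O(\tau)$ by (16). Lemmas 5 and 6 give the expansion of $P_K$, and (A) gives that of $\Phi$.

By (8), $P_0\ge-2\tau^3/27-o(\tau^3)$, which exceeds $P_1$. So reduced minimizers for $K\ge1$ keep at least one step. Helly's selection theorem and the equality case of Lemma 6 give the limit of $Q/\tau$. Since $Q$ is constant to the right of the largest parameter, the lower limit of that parameter is at least $1/2$. Proposition 7 gives the upper limit. ∎

*Proof of Theorem 1.* We have just seen that $P_0>P_1$ near the critical point. If no neighborhood had the stated property, there would be points with $\tau>0$ tending to $(c_0,\theta_0)$, and integers $K\ge1$, with $P_{K+1}=P_K$. Reduce a minimizer for $P_K$. It has $k$ steps, with $1\le k\le K$, and these reduced minimizers form a small sequence. Proposition 7 gives $P_{K+1}\le P_{k+1}<P_k=P_K$, a contradiction.

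For $\theta<1$, (A) now gives $\Phi\le P_{K+1}<P_K$.

The number of colorings is at most $Z_N$ at any $\theta<1$. At that $\theta$, the Efron–Stein inequality shows that $N^{-1}\log Z_N$ converges in probability. Its limit is at most $f_{\rm liq}+P_{K+1}$. Letting $\theta\uparrow1$ gives the last claim for any $\eta<P_K-P_{K+1}$. ∎

## Discussion

On Erdős–Rényi graphs, the one-step solution is not exact throughout the 3-colorable glass phase, contrary to the expectation of [3]. It fails immediately after the transition, and so does every finite-step solution. The cavity map and the splitting both preserve color symmetry, so the strict inequalities also hold among color-symmetric ansätze.

Formula (14) is positive for every $s\in(0,1)$. Values near 0 group the states into clusters, and values near 1 divide each state. These correspond to the type I and type II perturbations considered in [3]. Theorem 2 shows that the effect is invisible at leading order, which makes it hard to detect numerically.

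The coefficient (15) has two formal checks. As $c_0\to\infty$ it tends to $-1/16$, consistent with the stable one-step phase of [1]. With four colors, the same formal computation changes sign at $c\approx22.27$. This agrees with the degree at which the four-state transition changes order in [15].

Several questions remain open. We expect one step to be exact just below the transition when $c>c_*$, but we have not proved it. We have not estimated the width of the region in Theorem 1, so a one-step phase may still exist deeper in the glass, for instance near the coloring threshold. Regular graphs, on which the Gardner temperatures of [3] were computed, are not covered. Finally, our theorems concern the variational problem and the free energy. It would be valuable to deduce from them the overlap distribution of the Gibbs measure itself.
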